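# Necessary and sufficient conditions for exact penalization of generalized bilevel programs with affine or constant rank data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact penalties for bilevel programs are usually derived from error bounds, at the price of a fractional power or a nondegeneracy assumption. We determine when the penalties are exact without such a power. For an affine variational inequality with compact polyhedral constraints, the gap function is exact for all objectives with Lipschitz gradient if and only if a Kuhn–Tucker-type condition holds at the local solutions for all linear objectives. This is a finite test. For $C^2$ complementarity systems of constant rank, exactness for all $C^2$ objectives is decided by the edges of one polyhedral cone. Consequently, for a $C^\infty$ mapping $F$, compact polyhedral constraints, and almost every $q$, the gap function of $F+q$ is exact for every $C^2$ objective. For $C^1$ objectives the situation is reversed. With compact, regular constraints of constant rank and a connected lower level solution set, partial calmness along that set for all such objectives is equivalent to uniformly weak sharp minima. Finally, we classify the uniform parametric error bounds given by powers of the optimality gap for parametric quadratic programs on a polytope, convex or not.

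**Key words.** generalized bilevel programming, exact penalty, gap function, partial calmness, uniformly weak sharp minima

**AMS subject classifications.** 90C33, 90C31, 90C46

## 1. Introduction

This paper concerns the generalized bilevel programming problem

$$\text{GBLP}\qquad \min f(x,y)\quad\text{s.t. } x\in X,\ y\in S(x),$$

where

$$S(x)=\{y\in U(x):\langle F(x,y),y-y'\rangle\le0\ \ \forall y'\in U(x)\},\qquad U(x)=\{y\in R^m:c(x,y)\le0\}.$$

We assume throughout that $X\subset R^n$ is nonempty, the data are continuous, $U(x)\ne\emptyset$ for $x\in X$, and $\mathrm{Gr}U=\{(x,y):x\in X,\ y\in U(x)\}$ is compact. In the classical bilevel program, $S(x)$ is replaced by the set $\Sigma(x)$ of global minimizers of $g(x,\cdot)$ on $U(x)$. The minimum value is denoted by $V(x)$.

Three functions are commonly used to move the lower level problem into the objective. The first two are defined on $\mathrm{Gr}U$. They are the optimality gap $g(x,y)-V(x)$ and the gap function

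$$G_0(x,y)=\max\{\langle F(x,y),y-y'\rangle:y'\in U(x)\}.$$

The third is the complementarity term $-\langle u,c(x,y)\rangle$ of the Karush–Kuhn–Tucker (KKT) formulation, defined on

$$\{(x,y,u):(x,y)\in\mathrm{Gr}U,\ u\ge0,\ F(x,y)+\nabla_yc(x,y)^Tu=0\}.\tag{1}$$

Ye, Zhu, and Zhu [24], building on [23], developed the scheme

$$\text{uniform parametric error bound}\Rightarrow\text{exact penalty}\Rightarrow\text{Kuhn–Tucker-type conditions}.\tag{2}$$

A uniform parametric error bound is an estimate $d(y,S(x))\le\delta r(x,y)$ with $\delta$ independent of $x$. For $\Sigma$ and $r=g-V$ one speaks of uniformly weak sharp minima. The difficulty with (2) is that typically only a root of $r$ is an error bound, while the second implication needs a Lipschitz penalty. The root is removed in [14, 17, 24] under strict complementarity, geometric stability, or an upper Hölder condition of exponent two on $f$. Penalties for linear complementarity constraints are also treated in [16].

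Later work on the optimality gap shows that partial calmness is restrictive [7] and can fail when the lower level is linear in $y$ [18]. For a formulation that also includes stationarity constraints, it is generic when $n=1$ [11]. The complementarity term is exact at strongly stationary points that satisfy a second-order sufficient condition [19]; see also [10]. Under the linear independence qualification, which is generic [22], Anitescu, Tseng, and Wright [1] obtained exact complementarity of second-order points at a finite penalty parameter. All of these conditions for exactness are only sufficient.

We prove converses to both implications in (2). Which converse holds depends on the smoothness of $f$.

*Smooth objectives.* Our main result, Theorem 3.2, applies to every nonnegative piecewise quadratic function on a finite union of polytopes. If the Kuhn–Tucker-type condition holds for all linear objectives, then the penalty is exact, locally and globally, for all objectives with Lipschitz gradient. This covers $G_0$ for affine data and $g-V$ for convex quadratic programs. No monotonicity, linear independence, strict complementarity, second-order condition, or linear error bound is assumed. Theorem 4.1 is a nonlinear counterpart under a constant rank condition. It implies that, with smooth $F$ and polyhedral constraints, $G_0$ needs no root after almost every constant shift of $F$ (Theorem 4.2).

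*Objectives of class $C^1$.* Here a bound on the distance to $\mathrm{Gr}\Sigma$ is necessary. Such a bound allows $x$ to move, so it looks weaker than a uniform parametric bound. We show that the two are equivalent for regular constraints of constant rank and connected solution sets (Corollary 5.4). For constraints $By\le b(x)$, both then say that the follower locally solves a linear program with a fixed cost vector, which is the case treated in [23].

Section 2 contains preliminaries. Sections 3 and 4 treat piecewise quadratic penalties and the KKT formulation. Section 5 deals with uniformly weak sharp minima and quadratic lower levels. Section 6 gives examples that show the role of the assumptions.

## 2. Exact penalties for a class of objectives

Let $D\subset R^N$, let $r:D\to[0,\infty)$, and let $\Gamma=\{z\in D:r(z)=0\}$ be nonempty.

**Definition 2.1.** The function $r$ is *exact at $p\in\Gamma$ for a class $\mathcal F$* if, whenever $f\in\mathcal F$ has a local minimum on $\Gamma$ at $p$, there is $\mu>0$ such that $f+\mu r$ has a local minimum on $D$ at $p$.

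For a single continuous $f$ this is partial calmness [24, Prop. 2.2]. We write $C^{1,1}$ for the functions with locally Lipschitz gradient. The letter $C$ denotes constants that may change from line to line.

**Proposition 2.2.** *The function $r$ is exact at $p$ for $C^1$ if and only if there is $\delta>0$ with $d(z,\Gamma)\le\delta r(z)$ for all $z\in D$ near $p$.*

*Proof.* Sufficiency is Clarke's exact penalization by the distance function [3, Prop. 2.4.3].

If the bound fails, choose $z_k\in D$ with $d_k:=d(z_k,\Gamma)>k^2r(z_k)$ and $\|z_{k+1}-p\|\le\|z_k-p\|/4$. The balls with centers $z_k$ and radii $d_k/2$ are disjoint and miss $\Gamma$. Take a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and set

$$f(z)=-\sum_k\frac{d_k}{k}\,\chi\Big(\frac{2(z-z_k)}{d_k}\Big).$$

The terms have disjoint supports and their $C^1$ norms tend to zero, so $f\in C^1$. We have $f=0$ on $\Gamma$, while $f(z_k)+\mu r(z_k)<0$ for $k>\mu$. ∎

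A finite family of $C^1$ functions $h_i(x,y)$ has *constant rank in $y$* at $(\bar x,\bar y)$ if, for every subfamily, the rank of the gradients $\nabla_yh_i$ is constant near that point. When there is no parameter $x$, we say simply constant rank.

**Lemma 2.3.** *Suppose that the family has constant rank in $y$ at $(\bar x,\bar y)$ and that $\sum_{i\in J}\nu_i\nabla_yh_i(\bar x,\bar y)=0$. Given $\varepsilon>0$, for $x$ near $\bar x$ and $y,y'$ near $\bar y$,*

$$|\langle\nu,h_J(x,y)-h_J(x,y')\rangle|\le\varepsilon\|h_J(x,y)-h_J(x,y')\|.$$

*Proof.* Let $J_0\subset J$ index a maximal independent set of $y$-gradients. Complete $(x,h_{J_0})$ to local coordinates by linear functions of $y$. By constant rank, $h_J$ does not depend on the added coordinates, so $h_J=\Psi(x,h_{J_0})$ with $\Psi\in C^1$. The derivative of $\langle\nu,\Psi\rangle$ in its second argument vanishes at the base point. The mean value theorem gives the estimate. ∎

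## 3. Piecewise quadratic penalty functions

In this section $D$ is a finite union of polytopes, and $r\ge0$ agrees on each of them with a polynomial of degree at most two. Such a function is continuous.

**Lemma 3.1.** *There is a triangulation of $D$ such that $r$ is quadratic on each simplex, and each simplex meets $\Gamma$ exactly in the face spanned by its vertices in $\Gamma$.*

*Proof.* Consider a face of one of the polytopes whose relative interior contains a zero of $r$. On the affine hull of this face, the quadratic has a local minimum with value zero. It is therefore convex there, and its zero set is affine. Hence $\Gamma$ is a finite union of polytopes. Triangulate $D$ so that $\Gamma$ and the given polytopes are subcomplexes, and take the barycentric subdivision [21]. ∎

Fix this triangulation. On a simplex with vertices $v_i$ and barycentric coordinates $t_i$, write $r=\sum r_{ij}t_it_j$ with $r_{ij}=r_{ji}$. Let $I$ index the vertices in $\Gamma$ and $J$ the others. Then $r_{ij}=0$ for $i,j\in I$. For $i\in I$ and $j\in J$ we have $2r_{ij}=r'(v_i;v_j-v_i)\ge0$. On the face spanned by $J$, the function $r$ is positive. Put

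$$t_J=\sum_{j\in J}t_j,\qquad I_j=\{i\in I:r_{ij}=0\},\qquad s_j=1-\sum_{i\in I_j}t_i\ \ge t_J.$$

These sign properties give constants $\gamma>0$ and $C$, valid on all simplices, such that

$$r(z)\ge\gamma\sum_{j\in J}t_js_j\ge\gamma t_J^2,\qquad d(z,\Gamma)\le Ct_J.\tag{3}$$

In particular, (3) recovers the square root error bound of Luo and Pang [13]. We shall use its finer first inequality.

Let $T_D(p)$ and $T_\Gamma(p)$ denote tangent cones. Near $p$, the sets $D$ and $\Gamma$ coincide with $p+T_D(p)$ and $p+T_\Gamma(p)$.

**Theorem 3.2.** *For $D$ and $r$ as above, the following are equivalent.*

(a) *For every $p\in\Gamma$,*
$$\{d\in T_D(p):r'(p;d)=0\}\subset\mathrm{co}\,T_\Gamma(p).$$

(b) *For every linear $f$ and every local minimizer $p$ of $f$ on $\Gamma$, there is $\mu\ge0$ with*
$$\langle\nabla f,d\rangle+\mu r'(p;d)\ge0\qquad\forall d\in T_D(p).$$

(c) *The function $r$ is exact for $C^{1,1}$ at every point of $\Gamma$.*

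(d) *There is $C$ with the following property. If $\nabla f$ is bounded by $L$ and $L$-Lipschitz on $\mathrm{co}\,D$, and $\mu>CL$, then $f+\mu r$ on $D$ and $f$ on $\Gamma$ have the same global minimizers.*

Condition (a) is a qualification of Guignard type, and its equivalence with (b) is in the spirit of Gould and Tolle [6]. The new assertion is that it implies (c) and (d).

*Proof.* (d)⇒(c). Let $p$ minimize $f$ on the part of $\Gamma$ in a ball about $p$. Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in that ball and equal to one near $p$. Then $p$ minimizes $\chi f+(1-\chi)f(p)$ on all of $\Gamma$. Apply (d) to this function.

(c)⇒(b). Take directional derivatives.

(b)⇒(a). Suppose that $d$ violates (a) at $p$. Since $\mathrm{co}\,T_\Gamma(p)$ is a polyhedral cone, some linear $f$ is nonnegative on it and negative at $d$. Then $p$ is a local minimizer of $f$ on $\Gamma$, and (b) fails.

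(a)⇒(d). Normalize so that $L=1$ and $\min_\Gamma f=0$. It suffices to prove $f\ge-Cr$ on $D$, with $C$ independent of $f$.

Let $z$ lie in a simplex, with the notation above. The case $t_J=0$ is trivial. If $t_J\ge1/2$, then $r(z)\ge\gamma/4$ and $f(z)\ge-\mathrm{diam}\,D$. In the remaining case, put

$$a_i=\frac{t_i}{1-t_J}\quad(i\in I),\qquad z_0=\sum_{i\in I}a_iv_i\in\Gamma,\qquad\xi=\nabla f(z_0).$$

We claim that there is $C_1\ge1$, independent of $f$ and $z$, such that

$$\langle\xi,v_j-z_0\rangle\ge-C_1\Big(\frac{f(z_0)}s+s\Big)\qquad\forall j\in J,\ s\ge s_j.\tag{4}$$

*Step 1: fixed decompositions.* Let $\tau$ be a face spanned by a nonempty set $I'\subset I_j$, and let $p_\tau$ be its barycenter. Since $r((1-t)p_\tau+tv_j)=r_{jj}t^2$, condition (a) and Carathéodory's theorem give

$$v_j-p_\tau=d_1+\dots+d_N,\qquad d_l\in T_\Gamma(p_\tau).\tag{5}$$

Each $d_l$ is tangent to a simplex of $\Gamma$ that has $\tau$ as a face. Its barycentric components in that simplex sum to zero and are nonnegative outside $\tau$.

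Fix one decomposition (5) for each of the finitely many pairs $(\tau,v_j)$. Let $K\ge1$ bound the absolute values of all the components that occur. If $\theta>0$ and $p\in\tau$ has all its coordinates on $I'$ at least $K\theta$, then

$$p+\theta d_l\in\Gamma\qquad(l=0,1,\dots,N),\quad\text{where }d_0=p_\tau-p.\tag{6}$$

*Step 2: choice of a face and a scale.* Write $a(I')=\sum_{i\in I'}a_i$. Start with $I'=I_j$ and $\theta=s$. Then

$$a(I\setminus I')=\frac{s_j-t_J}{1-t_J}\le\theta.$$

As long as some $i\in I'$ has $a_i<K\theta$, remove it from $I'$ and replace $\theta$ by $(K+1)\theta$. When this process stops,

$$s\le\theta\le(K+1)^{N+1}s,\qquad a(I\setminus I')\le\theta,\qquad a_i\ge K\theta\quad(i\in I').$$

If $I'$ is empty, then $\theta\ge1$. Thus $s$ is bounded below by a positive constant, and (4) follows from $\|\xi\|\le1$ and $f(z_0)\ge0$.

*Step 3: comparison with feasible points.* If $I'\ne\emptyset$, then $\theta\le1$ and $a(I')\ge1/2$. Set $p=\sum_{i\in I'}a_iv_i/a(I')$. The points

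$$p,\qquad 2z_0-p,\qquad p+\theta d_l\quad(0\le l\le N)$$

lie within $C\theta$ of $z_0$. They belong to $\Gamma$: the first two have nonnegative coordinates supported on $I$, and (6) applies to the others. For each such point $w$, the inequality $f(w)\ge0$ gives

$$\langle\xi,w-z_0\rangle\ge-e,\qquad e:=f(z_0)+C\theta^2.$$

Now

$$\theta d_l=\big((p+\theta d_l)-z_0\big)+\big((2z_0-p)-z_0\big),\qquad v_j-z_0=(p-z_0)+\sum_{l=0}^Nd_l.$$

Hence $\langle\xi,v_j-z_0\rangle\ge-(2N+3)e/\theta$, which proves (4).

*Step 4: conclusion.* We have $z-z_0=\sum_{j\in J}t_j(v_j-z_0)$. Using (4) with $s=C_1s_j$, we obtain

$$f(z)\ge f(z_0)\Big(1-\sum_{j\in J}\frac{t_j}{s_j}\Big)-C_1^2\sum_{j\in J}t_js_j-Ct_J^2.$$

The first term is nonnegative because $s_j\ge t_J$. By (3), the other two sum to at least $-Cr(z)$. ∎

*Remark* 3.3. The proof uses (a) only in (5). The cone $\mathrm{co}\,T_\Gamma(p_\tau)$ is generated by the vectors $v-p_\tau$, where $v$ ranges over the vertices of the simplices of $\Gamma$ that contain $\tau$. Thus finitely many linear feasibility problems decide all four conditions, although their number can be large. For quadratic forms on an orthant, the copositive completion theorem of [9] is a related phenomenon.

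**Corollary 3.4.** *Let $X$ be a polytope and $c(x,y)=Ax+By-b$. Conditions* (a)–(d) *are equivalent for $D=\mathrm{Gr}U$ in each of the following cases:*

1. *$r=G_0$, where $F$ is any affine mapping;*
2. *$r=g-V$, where $g$ is quadratic in $(x,y)$ and convex in $y$.*

*Proof.* For each basis of the linear program defining $G_0$, the points $(x,y)$ at which it is primal and dual feasible form a polytope. These polytopes cover $\mathrm{Gr}U$, and $G_0$ is quadratic on each.

In the second case, the KKT conditions show that $\mathrm{Gr}\Sigma$ is a finite union of polytopes. Triangulate the projection of each onto $X$ and lift the vertices. This gives affine selections of $\Sigma$, so $V$ is piecewise quadratic. ∎

For affine $c$, linear programming duality gives

$$G_0(x,y)=\min\{-\langle u,c(x,y)\rangle:u\ge0,\ F(x,y)+B^Tu=0\}.\tag{7}$$

Hence the corollary also determines when the square root in the affine KKT penalty of [14] can be omitted for all objectives $f(x,y)$ of class $C^{1,1}$.

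## 4. Exact penalization of the KKT formulation

Consider a finite system

$$\Pi=\{w\in R^N:h_j(w)\ge0\ \ \forall j\},\qquad r=\sum_ia_ib_i,$$

where the $h_j$ are $C^2$ and the functions $a_i,b_i$ are among them. Equations are written as pairs of inequalities. For (1), take $a_i=u_i$ and $b_i=-c_i$.

Let $\Gamma$ be the zero set of $r$ in $\Pi$, and fix $\bar w\in\Gamma$. Let $\mathcal A$ be the active set at $\bar w$, and put

$$\beta=\{i:a_i(\bar w)=b_i(\bar w)=0\},\qquad T=\{d:\langle\nabla h_j,d\rangle\ge0\ \ \forall j\in\mathcal A\}.$$

Gradients without an argument are evaluated at $\bar w$. Let $\mathcal L$ be the lineality space of $T$. By *edges* we mean the unit generators of the extreme rays of $T\cap\mathcal L^\perp$. Note that

$$\nabla r=\sum_i\big(b_i(\bar w)\nabla a_i+a_i(\bar w)\nabla b_i\big)\tag{8}$$

is a nonnegative combination of active gradients.

**Theorem 4.1.** *Suppose that the active constraints have constant rank at $\bar w$. The following are equivalent.*

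(a) *Every edge $e$ with $\langle\nabla r,e\rangle=0$ satisfies $\langle\nabla a_i,e\rangle\langle\nabla b_i,e\rangle=0$ for all $i\in\beta$.*

(b) *The function $r$ is exact at $\bar w$ for $C^2$.*

(c) *There are a bounded open neighborhood $W$ of $\bar w$ and a constant $C$ with the following property. If $f\in C^2$, if $\|\nabla f\|,\|\nabla^2f\|\le L$ on $W$, and if $\mu>CL$, then every local minimizer of $f+\mu r$ on $\Pi$ that lies in $W$ belongs to $\Gamma$.*

The proof of (a)⇒(c) develops the negative curvature argument used under linear independence in [1]. We do not claim that special case as new. For related first-order qualifications see [5].

*Proof.* (a)⇒(c). Let $w\in\Pi$ be near $\bar w$, with active set $J\subset\mathcal A$. Let $T_J$ be the face of $T$ on which the gradients indexed by $J$ vanish. We first show that

$$\text{for each }j\in\mathcal A\setminus J,\text{ some edge }e\in T_J\text{ has }\langle\nabla h_j,e\rangle>0.\tag{9}$$

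Otherwise, Motzkin's theorem of the alternative gives a relation $\sum_{j\in\mathcal A}\nu_j\nabla h_j=0$ whose coefficients outside $J$ are nonnegative and not all zero. Fix one such $\nu$ for each $J$ for which (9) fails, and let $H$ be its support. Then

$$\langle\nu,h_H(w)\rangle\ge\min_{j\in H}|\nu_j|\,\|h_H(w)\|>0.$$

Since $h_H(\bar w)=0$, this contradicts Lemma 2.3 when $w$ is near $\bar w$.

By constant rank, $M_J=\{h_J=0\}$ is a $C^2$ manifold near $\bar w$. Let $d$ be tangent to it at $\bar w$. A straight line in a fixed chart gives a $C^2$ curve $\omega$ in $M_J$ with $\omega(0)=w$, such that $\omega'(0)\to d$ and $\omega''(0)$ stays bounded as $w\to\bar w$. The curve lies in $\Pi$ for small parameter values of either sign. Only finitely many pairs $(J,d)$ occur below, so all estimates are uniform.

Suppose now that $w$ is a local minimizer of $f+\mu r$, with $\mu/L$ large. If an edge $e\in T_J$ had $\langle\nabla r,e\rangle>0$, the derivative of $f+\mu r$ along the corresponding curve would be positive. Hence $\nabla r$ vanishes on $T_J$. By (8) and (9), the constraint $a_i$ belongs to $J$ whenever $b_i(\bar w)>0$, and likewise with $a_i$ and $b_i$ interchanged. Thus $r=\sum_{i\in\beta}a_ib_i$ on $M_J$.

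If $r(w)>0$, then $a_k(w)>0$ and $b_k(w)>0$ for some $k\in\beta$. By (9), there are edges $e,e'\in T_J$ with $\langle\nabla a_k,e\rangle>0$ and $\langle\nabla b_k,e'\rangle>0$. Take $d=e-e'$. Condition (a) gives

$$\sum_{i\in\beta}\langle\nabla a_i,d\rangle\langle\nabla b_i,d\rangle=-\sum_{i\in\beta}\big(\langle\nabla a_i,e\rangle\langle\nabla b_i,e'\rangle+\langle\nabla a_i,e'\rangle\langle\nabla b_i,e\rangle\big)<0.$$

As $w\to\bar w$, the derivative $(r\circ\omega)''(0)$ tends to twice this number, because $a_i(w),b_i(w)\to0$ for $i\in\beta$. Since $|(f\circ\omega)''(0)|\le CL$, the second derivative of $f+\mu r$ along $\omega$ is negative. This contradicts minimality, so $r(w)=0$.

(c)⇒(b). Let $\bar w$ minimize $f$ on the part of $\Gamma$ in a closed ball about $\bar w$ contained in $W$. Add to $f$ a smooth nonnegative function that vanishes near $\bar w$, so that the sum $\tilde f$ exceeds $f(\bar w)$ on the boundary sphere. A minimizer of $\tilde f+\mu r$ over the part of $\Pi$ in the ball lies off that sphere. For large $\mu$ it belongs to $\Gamma$ by (c), so the minimum value is $f(\bar w)$. Hence $\bar w$ is a local minimizer of $f+\mu r$.

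(b)⇒(a). Suppose that an edge $e$ and an index $i$ violate (a). Put $J=\{j\in\mathcal A:\langle\nabla h_j,e\rangle=0\}$. The gradients indexed by $J$ have common kernel $\mathcal L+Re$. Together with $\nabla b_i$ they therefore span $\mathcal L^\perp$, which contains $\nabla a_i$. Lemma 2.3 gives

$$a_i\le C\Big(b_i+\sum_{j\in J}h_j\Big)\quad\text{on }\Pi\text{ near }\bar w.$$

On $\Gamma$, either $a_i=0$ or $b_i=0$. So $f=C\sum_{j\in J}h_j-a_i$ has a local minimum on $\Gamma$ at $\bar w$. A curve in $M_J$ leaving $\bar w$ in the direction $e$ lies initially in $\Pi$. Along it, $f+\mu r$ has derivative $-\langle\nabla a_i,e\rangle<0$ for every $\mu$. Thus (b) fails. ∎

The next result perturbs only the constant term of $F$. The constraints may be degenerate, and the exceptional set does not depend on the objective. The use of Sard's theorem is as in [22].

**Theorem 4.2.** *Let $X=\{x:k(x)\le0\}$, and let $F,c,k$ be $C^\infty$. Suppose that at each point of $\mathrm{Gr}U$ the active components of $(c,k)$ have constant rank as functions of $(x,y)$. For almost every $q\in R^m$, the problem with $F$ replaced by $F+q$ has the following properties.*

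1. *The hypothesis and conditions* (a)–(c) *of Theorem 4.1 hold at every point of* (1) *where $\langle u,c(x,y)\rangle=0$.*
2. *If $c$ and $k$ are affine, then $G_0$ is exact for $C^2$ at every point of $\mathrm{Gr}S$. Moreover, there is $C$ such that, whenever $f\in C^2$, $\|\nabla f\|,\|\nabla^2f\|\le L$, and $\mu>CL$, the global minimizers of $f+\mu G_0$ on $\mathrm{Gr}U$ are precisely the global solutions of GBLP.*

*Proof.* Partition $\mathrm{Gr}U\times\{u\ge0\}$ according to the active set. By constant rank, this gives countably many smooth manifolds. By Sard's theorem, for almost every $q$ the vector $-q$ is a regular value of $\Phi=F+\nabla_yc^Tu$ on each of them. Fix such a $q$ and a complementary point $\bar w$ with $\Phi(\bar w)=-q$.

Let $T_0$ be the linearized cone of $\mathrm{Gr}U\times\{u\ge0\}$ at $\bar w$, and let $\mathcal L_0$ be its lineality space. Regularity says that $\nabla\Phi(\bar w)\mathcal L_0=R^m$. The rows of $\nabla\Phi$ are thus independent modulo the other active gradients. Adding the equations therefore preserves constant rank.

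Regularity also gives $\ker\nabla\Phi+\mathcal L_0=R^N$. Hence $T=T_0\cap\ker\nabla\Phi$ and $T_0$ are isomorphic modulo their lineality spaces, and the isomorphism preserves the values of the active inequality gradients. The cone $T_0$ is the product of a cone in $(x,y)$ and a cone in $u$. An extreme ray of a product of pointed cones lies in one factor. So on each edge of $T$, either all active $c_i$ or all active $u_i$ have zero derivative. This is condition (a), and part 1 follows.

For part 2, use (7) with $F+q$. The minimum is attained at a basic solution $u$, and these are bounded on $\mathrm{Gr}U$ by some $R_0$. A global minimizer of $f+\mu G_0$ therefore lifts to a global minimizer $w$ of $f+\mu r$ on (1) with $\|u\|\le R_0$. A variational inequality on a polytope has a solution, and comparison with a feasible point gives

$$r(w)\le L\,\mathrm{diam}(\mathrm{Gr}U)/\mu.$$

Cover the compact set $\Gamma\cap\{\|u\|\le R_0\}$ by finitely many neighborhoods from Theorem 4.1(c). On the remaining points of (1) with $\|u\|\le R_0$, the function $r$ has a positive lower bound. For $\mu>CL$, the point $w$ thus lies in one of the neighborhoods, and hence in $\Gamma$. The two problems then have the same value and the same minimizers. Local exactness follows by the cutoff used in the proof of Theorem 3.2. ∎

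We do not assert that every local minimizer of $f+\mu G_0$ is feasible; see [25] on that question.

## 5. Necessity of uniformly weak sharp minima

In this section $r=g-V$, the functions $g$ and $c$ are $C^1$, and no convexity is assumed. Fix $(\bar x,\bar y)\in\mathrm{Gr}\Sigma$. The word "nearby" refers to a sufficiently small neighborhood of this point, and always $x\in X$. We use two assumptions.

**(R)** There is $\kappa$ with $d(y,U(x))\le\kappa\sum_i\max\{c_i(x,y),0\}$ for nearby $(x,y)$.

**(CR)** The active constraints have constant rank in $y$ at $(\bar x,\bar y)$.

The Mangasarian–Fromovitz condition implies (R) [20]. Both assumptions hold under linear independence. Both also hold for every system $By\le b(x)$, by Hoffman's theorem [8]. Compactness and (R) make $V$ continuous at $\bar x$, so $r(x,y)\to0$ as $(x,y)\to(\bar x,\bar y)$.

### 5.1. A characterization by active constraints

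By (R), the lower level problem has Lagrange multipliers at $(\bar x,\bar y)$. Let $\Lambda$ be the finite set of extreme multipliers. The support of any multiplier contains the support of an element of $\Lambda$. Define

$$\rho(x,y)=\min_{\lambda\in\Lambda}\big(-\langle\lambda,c(x,y)\rangle\big),\qquad Z(x)=\{y\in U(x):\rho(x,y)=0\}.$$

Whether a feasible point belongs to $Z(x)$ depends only on its active set.

Write $\ell_\lambda=g+\langle\lambda,c\rangle$. Since $\nabla_y\ell_\lambda(\bar x,\bar y)=0$, for each $\varepsilon>0$, all $\lambda\in\Lambda$, and all nearby points we have

$$|\ell_\lambda(x,y)-\ell_\lambda(x',y')-\langle\nabla_x\ell_\lambda(\bar x,\bar y),x-x'\rangle|\le\varepsilon\|(x,y)-(x',y')\|.\tag{10}$$

**Lemma 5.1.** *Assume* (R). *There are $\eta,C>0$ such that the following hold for nearby $(x,y)\in\mathrm{Gr}U$.*

(i) *If $y\in\Sigma(x)$, then $y\in Z(x)$.*

(ii) *$\eta\,d(y,Z(x))\le\rho(x,y)$.*

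(iii) *If $y\in Z(x)$ and $x'$ is near $\bar x$, then $d(y,Z(x'))\le C\|x-x'\|$.*

(iv) *If $y'$ is a nearest point to $y$ in $Z(x)$, then $g(x,y)-g(x,y')\ge\frac\eta2\|y-y'\|$.*

*Proof.* We claim that some $\eta\in(0,1]$ has the following property for nearby $(x,w)$. If $\psi\in C^1$, if $\|\nabla\psi(w)-\nabla_yg(\bar x,\bar y)\|\le\eta$, and if $w$ minimizes $\psi+\eta\|\cdot-w\|$ on $U(x)$, then $w\in Z(x)$.

Indeed, (R) and Clarke's penalization give $\lambda\ge0$, supported on the active set at $(x,w)$ and bounded by a fixed constant, with

$$\|\nabla\psi(w)+\nabla_yc(x,w)^T\lambda\|\le\eta.$$

If the claim failed, we could let $\eta\to0$ and $(x,w)\to(\bar x,\bar y)$ along counterexamples with a fixed active set. A limit of the $\lambda$ would be a multiplier at $(\bar x,\bar y)$ supported on that set. Then $w\in Z(x)$, a contradiction.

Taking $\psi=g(x,\cdot)$ proves (i).

For (ii), let $\lambda$ attain $\rho(x,y)$, and put $\psi=-\langle\lambda,c(x,\cdot)\rangle$, which is nonnegative on $U(x)$. A minimizer $w$ of $\psi+\eta\|\cdot-y\|$ on $U(x)$ satisfies $\eta\|w-y\|\le\rho(x,y)$. It also minimizes $\psi+\eta\|\cdot-w\|$, and $\nabla\psi(w)$ is close to $\nabla_yg(\bar x,\bar y)$. By the claim, $w\in Z(x)$.

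Part (iii) follows from (R), (ii), and the Lipschitz continuity of $\rho$.

For (iv), choose $\lambda\in\Lambda$ with $\langle\lambda,c(x,y')\rangle=0$. By (10) and (ii),

$$g(x,y)-g(x,y')=\ell_\lambda(x,y)-\ell_\lambda(x,y')-\langle\lambda,c(x,y)\rangle\ge(\eta-\varepsilon)\|y-y'\|.$$

Take $\varepsilon=\eta/2$. ∎

**Proposition 5.2.** *Assume* (R). *There is $\delta$ with*

$$d(y,\Sigma(x))\le\delta\,(g(x,y)-V(x))\quad\text{for nearby }(x,y)\in\mathrm{Gr}U\tag{11}$$

*if and only if $\mathrm{Gr}\Sigma$ and $\mathrm{Gr}Z$ coincide near $(\bar x,\bar y)$.*

*Proof.* Sufficiency follows from Lemma 5.1(iv). Conversely, assume (11), and let $(x,y)\in\mathrm{Gr}Z$ be nearby. Choose $\lambda\in\Lambda$ with $\langle\lambda,c(x,y)\rangle=0$. A nearest point $y'\in\Sigma(x)$ is nearby by (11). Hence

$$r(x,y)\le\ell_\lambda(x,y)-\ell_\lambda(x,y')\le\varepsilon\|y-y'\|\le\varepsilon\delta r(x,y).$$

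For $\varepsilon\delta<1$ this gives $y\in\Sigma(x)$. The other inclusion is Lemma 5.1(i). ∎

For constraints $By\le b(x)$, the optimality conditions of linear programming show that $Z$ coincides locally with

$$x\mapsto\arg\min\{\langle\nabla_yg(\bar x,\bar y),y\rangle:y\in U(x)\}.\tag{12}$$

Proposition 5.2 is thus a parametric, nonconvex form of minimum principle sufficiency [2, 4]. It is also akin to the active set criterion for calmness of $C^1$ systems in [12].

### 5.2. The converse of the exact penalty theorem

**Theorem 5.3.** *Assume* (R) *and* (CR). *Then $g-V$ is exact for $C^1$ at $(\bar x,\bar y)$ if and only if there are $X_0\subset X$ and $\delta>0$ such that, near $(\bar x,\bar y)$,*

$$\mathrm{Gr}\Sigma=\mathrm{Gr}Z\cap(X_0\times R^m),\qquad d(x,X_0)\le\delta r(x,y)\ \text{ on }\mathrm{Gr}U.\tag{13}$$

*Proof.* We first show that, for nearby $y,w\in Z(x)$ and $\lambda\in\Lambda$,

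$$\langle\lambda,c(x,y)\rangle=0\quad\Longrightarrow\quad\langle\lambda,c(x,w)\rangle=0.\tag{14}$$

Choose $\lambda'\in\Lambda$ with $\langle\lambda',c(x,w)\rangle=0$. Put $\nu=\lambda-\lambda'$ and $a=c(x,w)-c(x,y)$. Every product $\nu_ia_i$ is nonpositive, so $|\langle\nu,a\rangle|=\sum|\nu_i||a_i|$. Lemma 2.3, applied on the support of $\nu$, forces $a_i=0$ there. If $\lambda_i>0$, then either $\nu_i\ne0$ or $\lambda_i'>0$. In both cases $c_i(x,w)=0$, which proves (14).

Assume exactness. By Proposition 2.2, $d((x,y),\mathrm{Gr}\Sigma)\le\delta r(x,y)$ nearby. Let $y\in Z(x)$ and $w\in\Sigma(x)$ be nearby, and suppose that $r(x,y)>0$. Choose $(x',y')\in\mathrm{Gr}\Sigma$ with

$$\Delta:=\|(x,y)-(x',y')\|\le2\delta r(x,y).$$

By Lemma 5.1, $w\in Z(x)$ and $y'\in Z(x')$, and there is $w'\in Z(x')$ with $\|w-w'\|\le C\Delta$. By (14), some $\lambda\in\Lambda$ annihilates both $c(x,y)$ and $c(x,w)$, and some $\lambda'\in\Lambda$ annihilates both $c(x',y')$ and $c(x',w')$.

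The vector $a'=c(x',y')-c(x',w')$ vanishes on the support of $\lambda'$ and is $O(\Delta)$ on the support of $\lambda$. Lemma 2.3, applied on the union of these supports, gives

$$|\langle\lambda,a'\rangle|=|\langle\lambda-\lambda',a'\rangle|\le C\varepsilon\Delta.$$

Now use (10) twice. The terms linear in $x-x'$ cancel, and

$$\begin{aligned}r(x,y)&=\ell_\lambda(x,y)-\ell_\lambda(x,w)\\&\le\ell_\lambda(x',y')-\ell_\lambda(x',w')+C\varepsilon\Delta\\&=g(x',y')-g(x',w')+\langle\lambda,a'\rangle+C\varepsilon\Delta\\&\le C\varepsilon\delta\,r(x,y).\end{aligned}$$

The last step uses $y'\in\Sigma(x')$. The constants do not depend on $\varepsilon$, so this is a contradiction for small $\varepsilon$.

There are therefore open neighborhoods $O$ of $\bar x$ and $Y$ of $\bar y$ such that $\Sigma(x)\cap Y=Z(x)\cap Y$ for every $x$ in

$$X_0=\{x\in X\cap O:\Sigma(x)\cap Y\ne\emptyset\}.\tag{15}$$

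Since $d(x,X_0)\le d((x,y),\mathrm{Gr}\Sigma)$ nearby, (13) follows.

Conversely, assume (13). Take a nearby $(x,y)\in\mathrm{Gr}U$ with $r=r(x,y)>0$. Choose $x'\in X_0$ with $\|x-x'\|\le2\delta r$. By (R), there is $y_0\in U(x')$ with $\|y-y_0\|\le Cr$. Let $y'$ be a nearest point to $y_0$ in $Z(x')$. Then $y'\in\Sigma(x')$. Applying (R) at $(x,y')$ gives $V(x)\le V(x')+Cr$. By Lemma 5.1(iv),

$$\tfrac\eta2\|y_0-y'\|\le g(x',y_0)-V(x')\le Cr.$$

Thus $d((x,y),\mathrm{Gr}\Sigma)\le Cr$, and Proposition 2.2 applies. ∎

**Corollary 5.4.** *Suppose that $\Sigma(\bar x)$ is connected and that* (R) *and* (CR) *hold at each point of $\{\bar x\}\times\Sigma(\bar x)$. Then $g-V$ is exact for $C^1$ at all these points if and only if there is $\delta$ with*

$$d(y,\Sigma(x))\le\delta\,(g(x,y)-V(x))\qquad\text{for all }x\in X\text{ near }\bar x\text{ and all }y\in U(x).$$

*Proof.* Sufficiency follows from Proposition 2.2. Assume exactness. Let $x_k\to\bar x$, and pass to a subsequence along which $\Sigma(x_k)$ has a Hausdorff limit $E$. This is a nonempty closed subset of $\Sigma(\bar x)$.

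If $\bar y\in E$, then $x_k$ eventually lies in the set (15) associated with $\bar y$. By Lemma 5.1(i) and (iii), all points of $\Sigma(\bar x)$ near $\bar y$ then belong to $E$. So $E$ is also relatively open, and $E=\Sigma(\bar x)$.

It follows that each set (15) is a neighborhood of $\bar x$ in $X$. Proposition 5.2 now gives (11) at every $\bar y\in\Sigma(\bar x)$. Finitely many of the corresponding neighborhoods cover $\{\bar x\}\times\Sigma(\bar x)$. Outside them, for $x$ near $\bar x$, the function $r$ is bounded away from zero and $d(y,\Sigma(x))$ is bounded. ∎

### 5.3. Quadratic lower level problems

The next result replaces the sufficient conditions of [24, Prop. 3.5 and Cor. 3.7] by a classification in the compact polyhedral case. Convexity is not required.

**Theorem 5.5.** *Let $X$ be a polytope, let $c=Ax+By-b$, and let $g$ be any quadratic function. Consider uniform parametric error bounds for $\Sigma$ on $\mathrm{Gr}U$.*

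1. *If $\Sigma$ is discontinuous, no continuous function that vanishes on $\mathrm{Gr}\Sigma$ is such a bound.*
2. *If $\Sigma$ is continuous, then it is Lipschitz, $V$ is piecewise quadratic on polytopes, and $\sqrt{g-V}$ is such a bound.*
3. *If $(g-V)^\theta$ is such a bound for some $\theta>1/2$, then so is $g-V$. This happens if and only if $\Sigma$ coincides with* (12) *near each point $(\bar x,\bar y)$ of its graph.*

*Proof.* By Hoffman's theorem, $U$ is Lipschitz on $X$. Hence $V$ is continuous and $\mathrm{Gr}\Sigma$ is closed.

If $\bar y\in\Sigma(\bar x)$ and $x_k\to\bar x$, there are $y_k\in U(x_k)$ tending to $\bar y$. A continuous error bound gives $d(y_k,\Sigma(x_k))\to0$, so $\Sigma$ is continuous. This proves part 1.

For part 2 and each index set $H$, consider the polytope

$$P_H=\{(x,y)\in\mathrm{Gr}U:c_H(x,y)=0,\ -\nabla_yg(x,y)\in\mathrm{cone}\{B_i^T:i\in H\}\}.$$

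These polytopes cover $\mathrm{Gr}\Sigma$. On a nonempty fiber $P_H(x)$, the gradient $\nabla_yg$ is orthogonal to all differences of points. So $g(x,\cdot)$ has a constant value $v_H(x)$ there, as in [15].

Triangulate $X$ so that the projection of every $P_H\cap P_{H'}$ is a subcomplex. Let $\sigma$ be a simplex in the projection of $P_H$. Lifting its vertices shows that $v_H$ is quadratic on $\sigma$.

The set $\{x\in\mathrm{ri}\,\sigma:v_H(x)=V(x)\}$ is closed in $\mathrm{ri}\,\sigma$. We show that it is also open. Suppose that $x$ belongs to it and is a limit of points $x_k\in\mathrm{ri}\,\sigma$ that do not. Take $y\in P_H(x)$ and, by continuity, $y_k\in\Sigma(x_k)$ with $y_k\to y$. Along a subsequence, $(x_k,y_k)$ lies in one $P_{H'}$. The projection of $P_H\cap P_{H'}$ then contains $x$, and hence all of $\sigma$. Thus $v_H(x_k)=v_{H'}(x_k)=V(x_k)$, a contradiction.

Consequently, on $\mathrm{ri}\,\sigma$ the set $\Sigma(x)$ is the union of a fixed family of fibers $P_H(x)$, and $V$ is quadratic. Each fiber map is Lipschitz by Hoffman's theorem. By continuity, both descriptions extend to $\sigma$. Since $X$ is convex, $\Sigma$ is Lipschitz on $X$. Now (3) applies and gives

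$$d(y,\Sigma(x))\le C\,d((x,y),\mathrm{Gr}\Sigma)\le Ct_J\le C\sqrt{r(x,y)}.\tag{16}$$

In part 3, $\Sigma$ is continuous by part 1, so the notation of section 3 is available. Suppose that $r_{ij}=0$ for some $i\in I$ and $j\in J$. At $v_i+t(v_j-v_i)$ we have $r=O(t^2)$. The distance to $\Gamma$ is at least a positive multiple of $t$ for small $t$, since $v_j-v_i\notin T_\Gamma(v_i)$. This is incompatible with $\theta>1/2$.

Hence every $I_j$ is empty. Then (3) gives $r\ge\gamma t_J$, and (16) gives the linear bound. The last assertion follows from Proposition 5.2 and compactness. ∎

## 6. Examples

*Example* 6.1 (the two classes of objectives differ). Take the lower level problem of [24, Ex. 3.8], with $X=[0,1]$, $U(x)=[0,1-x]$, and $g=-xy$. Then $g-V=x(1-x-y)$, and $\Gamma$ consists of two sides of a triangle.

At their common vertex $(0,1)$, the two sides generate the tangent cone of the triangle. At every other point of $\Gamma$, the directions with zero derivative are tangent to $\Gamma$. By Theorem 3.2, every local solution is partially calm for every $C^{1,1}$ objective. Yet $\Sigma$ is discontinuous at $0$, so no continuous uniform parametric error bound exists. By Corollary 5.4, partial calmness fails for some $C^1$ objective.

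*Example* 6.2 (the finite test can fail). Let $X=[0,1]$, $U(x)=[0,x]$, and $g=xy$. Then $g-V=xy$ and $\Gamma=\{y=0\}$. The direction $(1,1)$ violates Theorem 3.2(a) at the origin. Accordingly, $-y+\mu xy$ takes negative values near the origin for every $\mu$.

*Example* 6.3 (generic exactness without a linear error bound). Let $X=[-1,1]$, $U(x)=[0,1]$, and $F=y-x$. For every $|q|<1$, the gap function of $F+q$ equals $y^2$ at $(q,y)$. For small $y$, the distance from this point to $\mathrm{Gr}S$ is $y/\sqrt2$. Thus the linear error bound fails for an open set of $q$, and $C^2$ cannot be replaced by $C^1$ in Theorem 4.2.

*Example* 6.4 (the gap function needs polyhedral constraints). Let $U(x)$ be the unit disk, let $F=-x$, and let $X$ be a small disk about $(1,0)$. For a unit vector $y$ at angle $\phi$ from $x$, we have $G_0=\|x\|(1-\cos\phi)$. The objective $x_1y_2-x_2y_1=\|x\|\sin\phi$ vanishes on $\mathrm{Gr}S$, and no multiple of $G_0$ is exact for it. The same happens for all small $q$, with $x-q$ in place of $x$. Part 2 of Theorem 4.2 therefore does not extend to curved constraints, although part 1 applies.

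*Example* 6.5 (constant rank is needed in section 5.2). For $x\in[-1,1]$, minimize $y_2$ subject to $\pm(x-y_1^3)\le y_2\le1$. The Mangasarian–Fromovitz condition holds at the origin, $\Sigma(x)=\{(x^{1/3},0)\}$, and $g-V=y_2$. Near the origin, the point $(y_1^3,y_1,0)\in\mathrm{Gr}\Sigma$ lies within $2y_2$ of a feasible $(x,y)$. Hence $g-V$ is exact there for $C^1$. The feasible points $(0,s,s^3)$ with $s\downarrow0$ show that (11) fails.
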